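\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Sharp convergence estimates of V-cycle multigrid algorithms for Toeplitz block tridiagonal systems and the fractional Feynman-Kac equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence factor of the V-cycle multigrid method (MGM), with $l$ pre- and $l$ post-smoothing Jacobi steps of sufficiently small weight $\omega$, is classically bounded by $m_0/(2l\omega+m_0)$. For the five-point matrices $c_1I\otimes I+c_2(I\otimes L+L\otimes I)$, the value $m_0=1536$ with $\omega\le1/4$ is given in [Chen, Deng \& Serra-Capizzano, J. Sci. Comput. \textbf{74}, 1034--1059 (2018)]. We obtain sharp results for full weighting and multilinear interpolation on $(2^K-1)^d$ grid points.
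(1) For Galerkin coarsening of any $3^d$-point stencil that is even in each direction, and whose symbol is positive away from the origin, we determine the smallest $m_0$ valid on all levels. For the matrices above, $m_0=4$ works for $\omega\le2/3$ and is optimal when $c_1>0$.
(2) For $(2d+1)$-point reaction-diffusion stencils, we determine the smallest $m_0$ on the finest level, for both Galerkin and geometric coarsening. For the matrices above it is $(c_1+4c_2)/(c_1+2c_2)\le2$.
(3) For these stencils with $d\ge2$, under explicit restrictions on $\omega$ and $l\omega$, the supremum over $K$ of the Galerkin V-cycle factor is exactly the value predicted by smoothing analysis. For the matrices above this holds if $l=1$ and $\omega\le4/5$, or if $(2l+1)\omega\le2$; we also find their worst-case asymptotics as $l\to\infty$.
The results are applied to difference schemes for the fractional Feynman-Kac equation.
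\end{abstract}

\section{Introduction}

The quantitative theory of multigrid methods (MGM) has two branches. Fourier analysis gives the smoothing factor \cite{Brandt} and, for model problems, the exact two-grid convergence factor \cite{ST,TOS}. The variational theory \cite{BD,BH,MMR,McC} handles the V-cycle with any number of levels, but it gives upper bounds, typically of the form
\begin{equation}\label{classical}
\|I-B_kA_k\|_{A_k}\le\frac{m_0}{2l\omega+m_0}.
\end{equation}
Here $B_k$ is the V-cycle on level $k$, with $l$ Jacobi steps of weight $\omega$ before and after the coarse grid correction.

Several works connect the two branches. Decker and Ta'asan \cite{DT} developed a simplified Fourier analysis for more than two grids. Napov and Notay showed that McCormick's bound is the best of the classical estimates that examine two consecutive levels at a time \cite{NN1}. They also enclosed the V-cycle factor in an interval depending on the smoothing factor and one further parameter \cite{NN2}. Lottes \cite{Lottes} identified the range of weights for (\ref{classical}) and reported the approximation constant for bilinear elements. For multilevel matrix algebras, uniform V-cycle convergence is proved in \cite{AD,ADS}.

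Our starting point is the work of Chen, Deng and Serra-Capizzano \cite{CDS} on
\begin{equation}\label{five}
A_h=c_1I\otimes I+c_2(I\otimes L+L\otimes I),\qquad c_1\ge0,\quad c_2>0,
\end{equation}
where $L={\rm tridiag}(-1,2,-1)$ has order $2^K-1$. Their main theorem is (\ref{classical}) for Galerkin coarsening, $1\le k\le K$ and $\omega\le1/4$, with $m_0=1536$. For the same algorithm we prove the identity
\begin{equation}\label{headline}
\sup_K\|I-B_KA_K\|_{A_K}=\Big(1-\omega\,\frac{c_1+2c_2}{c_1+4c_2}\Big)^{2l},
\end{equation}
provided that $l=1$ and $\omega\le4/5$, or that $(2l+1)\omega\le2$ (Theorem \ref{th:2D}). In particular, the optimally damped V(1,1)-cycle for the Poisson equation has the exact uniform factor $9/25$. We do not know of an earlier proof of such an identity for arbitrarily many levels. It cannot be obtained from McCormick's bound (Remark \ref{rem:McC}), and some restriction on $l\omega$ is necessary (Remark \ref{rem:fail}). An analogous identity holds for anisotropic reaction-diffusion stencils in every dimension $d\ge2$, under the restrictions (\ref{ranged}).

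For unrestricted $l$ we determine the best constants in (\ref{classical}). For (\ref{five}) and $\omega\le2/3$, the constant $1536$ can be replaced by $4$ on all levels and by $2$ on the finest level, and neither value can be lowered uniformly in $c_1,c_2$. The first value comes from a result on general $3^d$-point stencils. The second comes from a comparison between the Galerkin hierarchy and the geometric one, obtained by doubling the mesh size, and it is also optimal for the geometric MGM. Uniform convergence of the latter, with an unspecified constant, belongs to the theory of \cite{BPX}.

The matrices (\ref{five}) have to be inverted at every time step of the scheme in \cite{CDS} for the backward fractional Feynman-Kac equation \cite{CTB} with constant potential,
\begin{equation}\label{FFK}
{}^s_cD_t^\beta G({\bf x},\varrho,t)=\mathcal K\,\Delta G({\bf x},\varrho,t),\qquad 0<\beta<1,\quad\mathcal K>0,
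\end{equation}
where ${}^s_cD_t^\beta$ is the Caputo substantial derivative. Our estimates therefore hold for that scheme, uniformly in all its parameters.

Section 2 sets up the Fourier framework and treats $3^d$-point stencils. Section 3 deals with $(2d+1)$-point stencils, and Section 4 refines the analysis in 2D. Section 5 returns to (\ref{FFK}), and Section 6 lists what remains open.

\section{Uniform convergence of V-cycle MGM for $3^d$-point stencils}

Let $L_i$ denote $L$ acting in the $i$th of $d$ directions. Consider the algebraic system
\begin{equation}\label{system}
A_hv^h=F_h,\qquad A_h=f(L_1/4,\dots,L_d/4),
\end{equation}
where the polynomial $f$ is \emph{multi-affine}, i.e., of degree at most one in each variable. These are exactly the multilevel tridiagonal Toeplitz matrices whose stencil is even in each direction. We assume that $f$ is \emph{admissible}:
\[
f(0)\ge0,\qquad f(\alpha)>0\quad\text{for all }\alpha\in\{0,1\}^d\setminus\{0\}.
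\]
Equivalently, $f>0$ on $[0,1]^d\setminus\{0\}$.

Level $k$, $1\le k\le K$, has $(2^k-1)^d$ unknowns, and $A_K=A_h$. The prolongation $I_{k-1}^k$ is the $d$-fold Kronecker power of linear interpolation, with stencil $\frac12[1~2~1]$. The restriction is $I_k^{k-1}=2^{-d}(I_{k-1}^k)^T$. Unless stated otherwise, we use the Galerkin matrices $A_{k-1}=I_k^{k-1}A_kI_{k-1}^k$. The constant diagonal entry of $A_k$ is denoted by $D_k$.

\medskip\noindent
\textbf{Algorithm 1 (V-cycle).} Fix $l\ge1$ and $\omega>0$, and set $B_1=A_1^{-1}$. For $k\ge2$, compute $B_kF$ from $v=0$ as follows.
\begin{enumerate}
\item Repeat $l$ times: $v\leftarrow v+\omega D_k^{-1}(F-A_kv)$.
\item Correct: $v\leftarrow v+I_{k-1}^kB_{k-1}I_k^{k-1}(F-A_kv)$.
\item Repeat step 1 and return $v$.
\end{enumerate}
Throughout, we write
\[
\nu=2l,\qquad E_k=I-B_kA_k,\qquad \rho_k=\|E_k\|_{A_k}.
\]

\subsection{Fourier framework for the MGM}

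We use the classical sine basis of \cite{ST,TOS}. On level $k$, the grid functions $\prod_i\sin(j_i\theta_i)$, with $\theta_i\in(0,\pi)\cap2^{-k}\pi\mathbb Z$, are eigenvectors of $L_i/4$ with eigenvalues $s_i=\sin^2(\theta_i/2)$. We label these \emph{modes} by $s=(s_1,\dots,s_d)$. A function of $s$ is identified with the diagonal matrix of its values at the modes. The high frequency region is
\[
\cH=\{s\in[0,1]^d:\ \max_is_i\ge1/2\}.
\]

For $s\in[0,1/2]^d$ and $\alpha\in\{0,1\}^d$, let $s^\alpha$ be obtained from $s$ by replacing $s_i$ with $1-s_i$ whenever $\alpha_i=1$. Put
\[
s_i'=4s_i(1-s_i),\qquad r_i=\frac{s_i}{1-s_i},\qquad p_\alpha=\prod_i(1-s_i^\alpha)=p_0r^\alpha,
\]
where $r^\alpha=\prod_ir_i^{\alpha_i}$. Note that $\sum_\alpha p_\alpha=1$.

For a mode $s\notin\cH$, the $2^d$ modes $s^\alpha$ form a \emph{block}. With a suitable choice of signs of the basis vectors, the prolongation maps the coarse mode $s'$ to the combination of the modes $s^\alpha$ with coefficients $p_\alpha$, and the restriction maps the mode $s^\alpha$ to $p_\alpha$ times the mode $s'$. The remaining modes have some $s_i=1/2$. They are annihilated by the restriction, and we call them \emph{single}.

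Hence $A_k=f_k(L_1/4,\dots,L_d/4)$, where $f_K=f$ and
\begin{equation}\label{galerkin}
f_{k-1}(s')=\sum_\alpha p_\alpha^2f_k(s^\alpha).
\end{equation}
In each variable this map sends $1$ to $1-s_i'/2$ and $s_i$ to $s_i'/4$. So every $f_k$ is multi-affine and admissible, and it depends only on $f$ and $K-k$. Moreover, $D_k=f_k(\frac12,\dots,\frac12)$ is the mean of the vertex values of $f_k$. Define
\[
a_k=f_k/D_k,\qquad a_k^*=\min_{\cH}a_k,\qquad \lambda_k=\max_{[0,1]^d}a_k\le2^d,\qquad J_k=1-\omega a_k,\qquad\psi_k=J_k^{\nu}.
\]
The minimum of $a_k$ on the box $\{s_i\ge1/2\}$ is attained at a vertex of that box. Such a vertex is a nonzero vertex of the cube, the midpoint of two of them, or $e_i/2$, where $e_i$ is the $i$th unit vector. Thus
\begin{equation}\label{astar}
a_k^*=\min\{a_k(e_i/2),\ a_k(\alpha):\ 1\le i\le d,\ \alpha\ne0\}.
\end{equation}

From now on, operators are represented in the sine basis normalized for the inner product $2^{-kd}(A_k\cdot,\cdot)$, and inequalities between symmetric matrices are in the sense of quadratic forms. The prolongation becomes a matrix $Q_k$. Its column $s'$ is supported on the block of $s$, where it equals
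\begin{equation}\label{qdef}
q=(q_\alpha),\qquad q_\alpha=p_\alpha\sqrt{f_k(s^\alpha)/f_{k-1}(s')}.
\end{equation}
The adjoint of $I_{k-1}^k$ is $A_{k-1}^{-1}I_k^{k-1}A_k$, so
\begin{equation}\label{rec}
E_1=0,\qquad E_k=J_k^l\big(I-Q_k(I-E_{k-1})Q_k^T\big)J_k^l.
\end{equation}
The matrix $\Pi_k=Q_kQ_k^T$ equals $qq^T$ on each block and vanishes on the single modes. By (\ref{galerkin}), $\sum_\alpha q_\alpha^2=1$, so $\Pi_k$ is an orthogonal projector.

Formulas (\ref{qdef}) and (\ref{rec}), and the rest of this subsection, remain valid for any hierarchy of admissible symbols with $\sum_\alpha q_\alpha^2\le1$. In that case $0\le\Pi_k\le I$. Induction in (\ref{rec}) gives
\begin{equation}\label{basic}
E_k\ge J_k^l(I-\Pi_k)J_k^l\ge0,\qquad\text{and}\qquad E_k\le\psi_k\quad\text{if }\psi_j\le1\text{ for all }j<k.
\end{equation}
Since $\|XX^T\|=\|X^TX\|$, it also follows from (\ref{rec}) that
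\begin{equation}\label{swap}
\rho_k\le\|C^{1/2}\psi_kC^{1/2}\|,\qquad C=I-\Pi_k+\rho'\,\Pi_k,\quad\text{for every }\rho'\ge\rho_{k-1}.
\end{equation}

An affine function $g$ of one variable satisfies $(1-t)g(t)-tg(1-t)=(1-2t)g(0)$. Applying this in one variable at a time, we get for every multi-affine $g\ge0$ on the cube
\begin{equation}\label{domin}
p_\alpha g(s^\alpha)\le p_0g(s),\qquad\text{and in particular}\qquad q_\alpha^2\le r^\alpha q_0^2.
\end{equation}
Finally, as noted in \cite{Lottes},
\begin{equation}\label{smooth}
(1-t)^\nu\le(1+\nu t)^{-1}\qquad\text{for }0\le t\le3/2.
\end{equation}
Indeed, $(1-t)^\nu(1+\nu t)$ is at most $(1-t^2)^\nu$ for $t\le1$, and at most $2^{-\nu}(1+3\nu/2)\le1$ for $1\le t\le3/2$.

The first lemma is a standard criterion for rank-one perturbations.

\begin{lemma}\label{lem:rank}
Let $t>0$, $q_0\neq0$, and $b_0>0>b_\alpha$ for $\alpha\ne0$. Then $\diag(b_\alpha)\le t^{-1}qq^T$ if and only if $\sum_\alpha q_\alpha^2/b_\alpha\ge t$.
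\end{lemma}

\begin{proof}
Write $q_0v_0=q^Tv-\sum_{\alpha\ne0}q_\alpha v_\alpha$. The Cauchy-Schwarz inequality gives
\[
q_0^2v_0^2\le\Big(t+\sum_{\alpha\ne0}\frac{q_\alpha^2}{|b_\alpha|}\Big)\Big(\frac{(q^Tv)^2}{t}+\sum_{\alpha\ne0}|b_\alpha|v_\alpha^2\Big),
\]
with equality when $q^Tv=t$ and $v_\alpha=q_\alpha/b_\alpha$ for $\alpha\ne0$. So the second factor dominates $b_0v_0^2$ for all $v$ exactly when the first factor is at most $q_0^2/b_0$.
\end{proof}

If all $b_\alpha\le0$, the matrix inequality of Lemma \ref{lem:rank} is trivially true.

\begin{lemma}\label{lem:lower}
Fix $f$ and $j\ge0$, and let $z$ be one of the points $e_i/2$ or a nonzero vertex of the cube. Then $\liminf_{K\to\infty}\rho_{K-j}\ge\psi_{K-j}(z)$. In particular,
\[
\liminf_{K\to\infty}\rho_{K-j}\ge(1-\omega a_{K-j}^*)^\nu.
\]
\end{lemma}

\begin{proof}
By (\ref{basic}) and (\ref{domin}), the diagonal entry of $E_k$ is at least $\psi_k(s)$ at a single mode $s$, and at least $(1-r^\alpha)\psi_k(s^\alpha)$ at a mode $s^\alpha$. As $K\to\infty$, there are single modes tending to $e_i/2$. There are also modes $s\to0$, for which $s^\alpha\to\alpha$ and $r^\alpha\to0$ when $\alpha\ne0$. The last assertion follows from (\ref{astar}).
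\end{proof}

\subsection{Convergence estimates of MGM with the optimal constant}

The next lemma shows that the approximation property holds with the constant suggested by the high frequencies alone.

\begin{lemma}\label{lem:approx}
For every admissible $f$ and $k\ge2$, we have $a_k\ge a_k^*(I-\Pi_k)$. In the original basis this reads
\[
\min_{w}\|v-I_{k-1}^kw\|_{A_k}^2\le\frac1{a_k^*}\,\|A_kv\|_{D_k^{-1}}^2\qquad\text{for all }v.
\]
\end{lemma}

\begin{proof}
If $a_k(0)\ge a_k^*$, then $a_k\ge a_k^*$ at all vertices, hence everywhere, and we are done. Otherwise write
\[
a_k=a_k(0)+(a_k^*-a_k(0))\,g.
\]
Then $g$ is multi-affine, $g(0)=0$, and $g\ge1$ on $\cH$. It suffices to prove $1-g\le\Pi_k$. This is clear on single modes, and on blocks with $g(s)\ge1$. Consider a block with $g(s)<1$, and put $g_\alpha=g(s^\alpha)$ and $R=\sum_ir_i$.

We have $g(e_i)=2g(e_i/2)\ge2$, and $g\ge1$ at the other nonzero vertices. Multilinear interpolation of the vertex values therefore yields
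\[
g(t)-1\ge\prod_i(1-t_i)\Big(\sum_i\frac{t_i}{1-t_i}-1\Big),\qquad t\in(0,1)^d.
\]
Taking $t=s$ and $t=s^\alpha$, we obtain
\begin{equation}\label{gbounds}
0<1-g_0\le p_0(1-R),\qquad g_\alpha-1\ge p_\alpha\frac{1-r_i}{r_i}>0\quad\text{if }\alpha_i=1.
\end{equation}
In particular, $R<1$. Using $1+r_m\le(1-r_m)^{-1}$ and $\prod_m(1-r_m)\ge1-R$, we find
\[
\sum_{\alpha\ne0}\frac{p_\alpha^2}{g_\alpha-1}\le p_0\sum_i\frac{r_i^2}{1-r_i}\prod_{m\ne i}(1+r_m)\le\frac{p_0R^2}{1-R}.
\]
By (\ref{domin}), $\sum_\alpha p_\alpha^2g_\alpha\le p_0g_0$. Since $p_\alpha\le p_0R$ for $\alpha\ne0$, we also have $\sum_\alpha p_\alpha^2\le p_0^2+p_0R(1-p_0)$. Insert these three bounds into the identity $\frac{g^2}{1-g}=\frac1{1-g}-1-g$. With $z=1-g_0$, this gives
\[
\frac1{p_0}\sum_\alpha\frac{p_\alpha^2g_\alpha^2}{1-g_\alpha}\ge\frac{p_0}z+z-1-\frac{R^2}{1-R}-p_0-R(1-p_0).
\]
The right side decreases for $0<z\le\sqrt{p_0}$ and vanishes at $z=p_0(1-R)$. By (\ref{gbounds}) it is nonnegative. Consequently,
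\[
\sum_\alpha\frac{p_\alpha^2g_\alpha}{1-g_\alpha}=\sum_\alpha\frac{p_\alpha^2g_\alpha^2}{1-g_\alpha}+\sum_\alpha p_\alpha^2g_\alpha\ge0
\]
as well. The weight $q_\alpha^2$ is a combination of $p_\alpha^2$ and $p_\alpha^2g_\alpha$, with nonnegative coefficients independent of $\alpha$. Hence $\sum_\alpha q_\alpha^2g_\alpha/(1-g_\alpha)\ge0$, that is, $\sum_\alpha q_\alpha^2/(1-g_\alpha)\ge1$. Lemma \ref{lem:rank} gives $\diag(1-g_\alpha)\le qq^T$.
\end{proof}

The following step is a version of McCormick's argument \cite{McC}.

\begin{lemma}\label{lem:mobius}
Let $\kappa>0$ and $\phi(t)=1-\nu\omega t/(1+\kappa\nu\omega t)$, so that
\[
\frac1{1-\phi(t)}=\frac1{\nu\omega t}+\kappa.
\]
If $k\ge2$ and $(1-\omega t)^\nu\le\phi(t)$ on $[0,\lambda_k]$, then $\rho_k\le\max\{\phi(a_k^*),\rho_{k-1}\}$.
\end{lemma}

\begin{proof}
We have $\phi(t)=1-\kappa^{-1}+\kappa^{-1}(1+\kappa\nu\omega t)^{-1}$, and inversion reverses the order of positive definite matrices. So Lemma \ref{lem:approx} implies $\psi_k\le\phi(a_k)\le\phi(a_k^*)(I-\Pi_k)+\Pi_k$. Now use (\ref{swap}) with $\rho'=\rho_{k-1}$.
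\end{proof}

Define two numbers that depend only on $f$:
\[
m_*=\sup_{j\ge0}\frac1{a^*_{K-j}},\qquad \lambda=\sup_{j\ge0}\lambda_{K-j}\le2^d.
\]
The suprema run over all iterates of the map (\ref{galerkin}). We evaluate them for the reaction-diffusion symbols
\begin{equation}\label{star}
f(s)=\sigma+\sum_i\gamma_is_i,\qquad\sigma\ge0,\quad\gamma_i>0,\qquad\Gamma:=\sum_i\gamma_i.
\end{equation}
The matrix (\ref{five}) corresponds to $d=2$, $\sigma=c_1$ and $\gamma_1=\gamma_2=4c_2$. By induction from (\ref{galerkin}),
\begin{equation}\label{fj}
f_{K-j}=\sigma\prod_i(1-\mu_js_i)+4^{-j}\sum_i\gamma_is_i\prod_{m\ne i}(1-\mu_js_m),\qquad\mu_j=\tfrac23(1-4^{-j}).
\end{equation}
Set
\[
n_j=\frac1{1-\mu_j/2}=\frac3{2+4^{-j}},\qquad\chi_j(t)=n_j-2(n_j-1)t.
\]
Thus $n_0=1$, $n_1=4/3$, and $n_j$ increases to $3/2$. Dividing (\ref{fj}) by the diagonal entry gives
\begin{equation}\label{aj}
a_{K-j}=w_j\prod_i\chi_j(s_i)+(1-w_j)\sum_i\frac{2\gamma_i}\Gamma s_i\prod_{m\ne i}\chi_j(s_m),\qquad\frac{w_j}{1-w_j}=\frac{2\cdot4^j\sigma}{n_j\Gamma}.
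\end{equation}

\begin{lemma}\label{lem:model}
For (\ref{star}) we have $\lambda\le2(3/2)^{d-1}$. If all $\gamma_i$ are equal, then $m_*\le2^d$, with equality when $\sigma>0$, and $\lambda\le(3/2)^d$ for $d\ge2$. For every admissible $f$, the number $m_*$ is finite.
\end{lemma}

\begin{proof}
Since $1/2\le\chi_j\le3/2$, the first assertion follows from (\ref{aj}), and the first product in (\ref{aj}) lies in $[2^{-d},(3/2)^d]$.

Let the $\gamma_i$ be equal. At $e_i/2$, the sum in (\ref{aj}) equals $n_j^{d-1}/d\ge2^{-d}$. At a vertex with $m\ge1$ ones, it equals $\frac{2m}d(2-n_j)^{m-1}n_j^{d-m}$. This is at least $4m2^{-m}/d\ge2^{2-d}$. For $d\ge2$ it is at most $m(2/3)^m(3/2)^d\le(3/2)^d$. Together with (\ref{astar}), these estimates give the bounds on $m_*$ and $\lambda$. If $\sigma>0$, then $w_j\to1$ and $a_{K-j}(1,\dots,1)\to2^{-d}$, so $m_*=2^d$.

For general $f$, comparison of vertex values gives $C^{-1}F\le f\le CF$, with $F=f(0)+\sum_is_i$ and some $C>0$. The map (\ref{galerkin}) preserves these inequalities. Hence $m_*\le C^22^d$.
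\end{proof}

\begin{theorem}\label{th:general}
Let $f$ be admissible and $\omega\lambda\le3/2$. Then the Galerkin V-cycle for (\ref{system}) satisfies
\[
\|I-B_kA_k\|_{A_k}\le\frac{m_*}{2l\omega+m_*}<1\qquad\text{for all }l\ge1,\quad1\le k\le K.
\]
For any given $f$ and $l$, no smaller constant gives this bound for all such $k$, $K$ and $\omega$. For (\ref{five}), the bound holds with the constant $4$ whenever $\omega\le2/3$, and $m_*=4$ if $c_1>0$.
\end{theorem}

\begin{proof}
The bound follows by induction from (\ref{smooth}) and Lemma \ref{lem:mobius} with $\kappa=1$. If it holds with a constant $m$, then Lemma \ref{lem:lower} gives $(1-\omega a_{K-j}^*)^\nu\le m/(\nu\omega+m)$ for every $j$. Comparing first order terms as $\omega\to0$ yields $m\ge1/a^*_{K-j}$. The last assertion follows from Lemma \ref{lem:model}.
\end{proof}

\section{Uniform convergence of V-cycle MGM for $(2d+1)$-point stencils}

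In this section $f$ is given by (\ref{star}). The value $m_*=2^d$ is caused by cycles that start on coarse levels. The cycle that is actually used starts on level $K$, and we show that it has a smaller constant.

We also treat the geometric MGM. It is Algorithm 1 with the rediscretized coarse matrices, whose symbols and diagonal entries are
\[
\tilde f_{K-j}(s)=\sigma+4^{-j}\sum_i\gamma_is_i,\qquad\tilde D_{K-j}=\sigma+4^{-j}\Gamma/2.
\]
By (\ref{fj}),
\begin{equation}\label{compare}
f_k\le\tilde f_k\le2\tilde D_k,\qquad\tilde D_{K-j}\ge n_j^{d-1}D_{K-j}.
\end{equation}
Likewise, the image of $\tilde f_k$ under (\ref{galerkin}) is at most $\tilde f_{k-1}$. Thus the geometric hierarchy has $\sum_\alpha q_\alpha^2\le1$.

Put $\gamma=\min_i\gamma_i$ and
\[
N=\frac\Gamma\gamma\ge d,\qquad y=a_K^*=\frac{2\sigma+\gamma}{2\sigma+\Gamma}\ge\frac1N,\qquad u(s)=1-2\sum_is_i.
\]
The function $u$ is nonpositive on $\cH$. On a block we write $u_\alpha=u(s^\alpha)$, so that $u_\alpha<0$ for $\alpha\ne0$. For $k=K-j$ we have $\tilde f_k\ge\sigma+4^{-j}\gamma(1-u)/2$, and $(\sigma+4^{-j}\gamma/2)/\tilde D_k$ is nondecreasing in $j$. Therefore
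\begin{equation}\label{eta}
y-\tilde f_k/\tilde D_k\le\eta_ku,\qquad0<\eta_k:=\frac{4^{-j}\gamma}{2\tilde D_k}\le\frac1N\le y.
\end{equation}

\subsection{Convergence estimates of algebraic and geometric MGM}

\begin{lemma}\label{lem:tensor}
On every block with $u_0>0$,
\begin{equation}\label{twosums}
\sum_\alpha\frac{p_\alpha^2\tilde f_k(s^\alpha)}{u_\alpha}\ge\tilde f_{k-1}(s'),\qquad\sum_\alpha\frac{q_\alpha^2}{u_\alpha}\ge1,
\end{equation}
where $q$ belongs to the Galerkin hierarchy.
\end{lemma}

\begin{proof}
For each $i$, let $z_i$ be either $(1-s_i,s_i)^T$ or $(\sqrt{1-s_i},\sqrt{s_i})^T$. Let $\hat z_i$ be $z_i$ with its entries exchanged. In both cases $|z_i|\le1$ and
\[
z_iz_i^T-\diag(1-2s_i,\,2s_i-1)=\hat z_i\hat z_i^T\ge0.
\]
Let $Z_i$ be $z_iz_i^T$ acting on the $i$th factor of $(\mathbb R^2)^{\otimes d}$, and let $z=z_1\otimes\dots\otimes z_d$. The $Z_i$ commute and satisfy $0\le Z_i\le I$. Hence
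\[
zz^T=\prod_iZ_i\ge I-\sum_i(I-Z_i)\ge\diag(u_\alpha),
\]
and Lemma \ref{lem:rank} gives $\sum_\alpha z_\alpha^2/u_\alpha\ge1$. Choosing the square roots in no factor, in the $i$th factor only, and in all factors, we obtain
\[
\sum_\alpha\frac{p_\alpha^2}{u_\alpha}\ge1,\qquad\sum_\alpha\frac{p_\alpha^2s_i^\alpha}{u_\alpha}\ge\frac{s_i'}4,\qquad\sum_\alpha\frac{p_\alpha}{u_\alpha}\ge1.
\]
The first two inequalities imply the first claim. By (\ref{domin}), $q_\alpha^2\le p_\alpha q_0^2/p_0$, with equality for $\alpha=0$. Summation over $\alpha$ gives
\begin{equation}\label{q0}
q_0^2\ge p_0.
\end{equation}
Since $u_\alpha<0$ for $\alpha\ne0$, we conclude that $\sum_\alpha q_\alpha^2/u_\alpha\ge(q_0^2/p_0)\sum_\alpha p_\alpha/u_\alpha\ge1$.
\end{proof}

A bound on the number $\rho_{k-1}$ loses too much information for the next induction. We use instead a bound that depends on the frequency through the ratio of the two hierarchies.

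\begin{lemma}\label{lem:comparison}
Let $\zeta>0$, $W_k=f_k/\tilde f_k$ and $G_k=(1+\zeta yW_k)^{-1}$. Suppose that in the Galerkin V-cycle
\[
\psi_j\le(1+\zeta f_j/\tilde D_j)^{-1}\qquad\text{for }2\le j\le k.
\]
Then $E_k\le G_k$.
\end{lemma}

\begin{proof}
The claim is true for $k=1$. Assume $E_{k-1}\le G_{k-1}$. By (\ref{rec}), it suffices to show
\[
1-G_k\,(1+\zeta f_k/\tilde D_k)\le Q_k(1-G_{k-1})Q_k^T.
\]
By (\ref{eta}), the left side equals
\[
\frac{\zeta W_k(y-\tilde f_k/\tilde D_k)}{1+\zeta yW_k}\le\frac{\zeta\eta_kW_ku}{1+\zeta yW_k}=:b.
\]
The function $b$ has the sign of $u$, so only blocks with $u_0>0$ need attention. On such a block put $b_\alpha=b(s^\alpha)$. Since $q_\alpha^2/W_k(s^\alpha)=p_\alpha^2\tilde f_k(s^\alpha)/f_{k-1}(s')$, Lemma \ref{lem:tensor} and $\eta_k\le y$ give
\[
\sum_\alpha\frac{q_\alpha^2}{b_\alpha}=\frac1{\zeta\eta_k}\sum_\alpha\frac{q_\alpha^2}{W_k(s^\alpha)u_\alpha}+\frac y{\eta_k}\sum_\alpha\frac{q_\alpha^2}{u_\alpha}\ge\frac1{\zeta yW_{k-1}(s')}+1=\frac1{1-G_{k-1}(s')}.
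\]
Now apply Lemma \ref{lem:rank}.
\end{proof}

\begin{theorem}\label{th:finest}
Let $f$ be given by (\ref{star}). Consider the Galerkin V-cycle with $\omega\lambda\le3/2$, or the geometric V-cycle with $\omega\le3/4$. Then, for all $K$ and $l$,
\[
\|I-B_KA_K\|_{A_K}\le\frac{m_0}{2l\omega+m_0},\qquad m_0=\frac{2\sigma+\Gamma}{2\sigma+\gamma}\le N.
\]
In both cases, for any given $f$ and $l$, no smaller constant works for all such $K$ and $\omega$.
\end{theorem}

\begin{proof}
In the Galerkin case, (\ref{smooth}) and (\ref{compare}) allow us to take $\zeta=\nu\omega$ in Lemma \ref{lem:comparison}. Since $W_K=1$ and $m_0=1/y$, this is the stated bound.

In the geometric case, let $\Pi_k$ and $\psi_k$ refer to the geometric hierarchy. The first inequality in (\ref{twosums}) and Lemma \ref{lem:rank} give $u\le\Pi_k$. By (\ref{eta}), $\tilde f_k/\tilde D_k\ge y(I-\Pi_k)$. Then (\ref{smooth}) yields $\psi_k\le(I+\nu\omega y(I-\Pi_k))^{-1}$. Since $0\le\Pi_k\le I$, we deduce from (\ref{swap}) that
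\[
\rho_k\le\max_{0\le t\le1}\frac{1-t+\rho_{k-1}t}{1+\nu\omega y(1-t)}=\max\Big\{\frac1{1+\nu\omega y},\ \rho_{k-1}\Big\},
\]
and the bound follows by induction.

Optimality follows in both cases from Lemma \ref{lem:lower} with $j=0$, by letting $\omega\to0$.
\end{proof}

\begin{remark}
For large $d$, the condition $\omega\lambda\le3/2$ is restrictive. It can be replaced by $\omega\le3/4$ if the weight $\omega_k=\min\{\omega,3/(2\lambda_k)\}$ is used on level $k$. Indeed, (\ref{compare}) gives $\omega_k/D_k\ge\omega/\tilde D_k$, so Lemma \ref{lem:comparison} still applies with $\zeta=\nu\omega$.
\end{remark}

\subsection{The exact convergence factor}

For $d\ge2$, the factor $n_j^{d-1}$ in (\ref{compare}) improves the estimate on the coarse levels. We use this gain to treat the finest level without any loss. Define $\epsilon=\omega\eta_K/(1-\omega y)$. For $\omega<1$,
\begin{equation}\label{eps}
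\frac1\epsilon=\frac N\omega-1+\frac{2\sigma(1-\omega)}{\omega\gamma}\ge\frac N\omega-1,\qquad J_K\le(1-\omega y)(1+\epsilon u).
\end{equation}
The last inequality is (\ref{eta}) for $k=K$. It is an equality when all $\gamma_i$ are equal.

\begin{theorem}\label{th:exactd}
Let $f$ be given by (\ref{star}) with $d\ge2$, and let
\begin{equation}\label{ranged}
\omega\le\tfrac12,\qquad\omega\lambda\le\tfrac32,\qquad2l\omega\le N\big(1-(3/4)^{d-1}\big).
\end{equation}
Then the Galerkin V-cycle satisfies
\[
\sup_K\|I-B_KA_K\|_{A_K}=\lim_{K\to\infty}\|I-B_KA_K\|_{A_K}=\Big(1-\omega\,\frac{2\sigma+\gamma}{2\sigma+\Gamma}\Big)^{2l}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lower}, it is enough to prove $\rho_K\le(1-\omega y)^\nu$ for $K\ge2$. By (\ref{smooth}) and (\ref{compare}), Lemma \ref{lem:comparison} applies on level $K-1$ with $\zeta=(4/3)^{d-1}\nu\omega$. Thus
\begin{equation}\label{GK}
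E_{K-1}\le G_{K-1},\qquad\frac1{1-G_{K-1}}\le1+\frac{(3/4)^{d-1}N}{\nu\omega\,W_{K-1}}.
\end{equation}

At every mode $a_K<2$, so $J_K>0$. By (\ref{eps}), $X:=1+\epsilon u>0$ and $\psi_KX^{-\nu}\le(1-\omega y)^\nu$. In view of (\ref{rec}), it remains to prove
\[
1-X^{-\nu}\le Q_K(1-G_{K-1})Q_K^T.
\]
Bernoulli's inequality gives $1-X^{-\nu}\le b:=\nu(1-1/X)$. Here $b$ has the sign of $u$, and $1/b=1/(\nu\epsilon u)+1/\nu$. On a block with $u_0>0$, put $W=W_{K-1}(s')\le1$. Since $f_K=\tilde f_K$, we obtain from (\ref{twosums}), (\ref{eps}) and (\ref{ranged}) that
\[
\sum_\alpha\frac{q_\alpha^2}{b_\alpha}\ge\frac1W\Big(\frac N{\nu\omega}-\frac1\nu\Big)+\frac1\nu\ge\frac{(3/4)^{d-1}N}{\nu\omega W}+\frac{1-1/\nu}W+\frac1\nu\ge\frac{(3/4)^{d-1}N}{\nu\omega W}+1.
\]
The claim follows from (\ref{GK}) and Lemma \ref{lem:rank}.
\end{proof}

\begin{remark}\label{rem:fail}
The identity fails if $\sigma=0$, $\omega<1$ and $(2l+1)\omega>2N$. To see this, let $\gamma_1=\gamma$, and take blocks with $s\to te_1$, where $0<t<1/2$. Then $(q_0,q_{e_1})\to(\sqrt{1-t},\sqrt t)$, and the other entries of $q$ tend to zero. The unit vector $(\sqrt t,-\sqrt{1-t})$ is orthogonal to this limit. So (\ref{basic}) gives
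\[
\liminf_K\rho_K\ge g(t)+g(1-t),\qquad g(t)=t(1-2\omega t/N)^\nu.
\]
We have $2g(1/2)=(1-\omega y)^\nu$, and $g''(1/2)>0$ when $(\nu+1)\omega>2N$. Hence $g(t)+g(1-t)>(1-\omega y)^\nu$ for $t$ close to $1/2$.
\end{remark}

\section{Exact convergence factor of V-cycle MGM for 2D}

We now return to (\ref{five}) with Galerkin coarsening. After scaling, $f=\sigma+s_1+s_2$ with $\sigma=c_1/(4c_2)$. Throughout this section $\omega\le4/5$. By Lemma \ref{lem:model}, $0\le a_k\le9/4$ and $a_k^*\ge1/4$. Therefore
\begin{equation}\label{Jbound}
|J_k|\le1-\omega\min\{a_k,1/4\},\qquad 0\le E_k\le\psi_k\le1.
\end{equation}

\subsection{Convergence estimates of MGM for moderate smoothing}

We enlarge the range (\ref{ranged}) to
\begin{equation}\label{range}
l=1,\quad\omega\le\tfrac45,\qquad\text{or}\qquad l\ge2,\quad(2l+1)\omega\le2.
\end{equation}
By (\ref{eps}), $\epsilon\le\omega/(2-\omega)$. So $\epsilon\le2/3$ in the first case and $\nu\epsilon\le1$ in the second. Put $\kappa_0=(\nu-1)/(2\nu)$, and define $\hat\rho(\sigma)\in(0,1)$ by
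\begin{equation}\label{rhohat}
\frac1{1-\hat\rho(\sigma)}=\frac{2+2\sigma(1-\omega)}{\nu\omega}+\kappa_0=1+\frac1{\nu\epsilon}-\kappa_0.
\end{equation}
This number increases with $\sigma$. We show that the coarse cycle has factor at most $\hat\rho(\sigma)$, and that this accuracy suffices for (\ref{headline}).

\begin{lemma}\label{lem:scalar}
Assume (\ref{range}). Put
\[
\delta(t)=\max\Big\{\frac t3,\frac{4t}{25-10t}\Big\},\qquad F(u)=\frac u{3+u},\qquad\vartheta=\frac{(\nu^2-1)\epsilon^2}4\le\frac13.
\]
Then
\begin{align}
\frac1{1-(1-\omega t)^\nu}&\le\frac1{\nu\omega}\Big(\frac1t+\delta(t)\Big)+\kappa_0&&\text{for }0<t\le3/2,\label{sc1}\\
\frac1{(1+\epsilon u)^\nu-1}&\ge\frac1{\nu\epsilon}\Big(\frac1u+\vartheta F(u)\Big)-\kappa_0&&\text{for }-3<u<1,\ u\ne0.\label{sc2}
\end{align}
\end{lemma}

The proof of this scalar lemma is deferred to the Appendix.

\begin{lemma}\label{lem:coarse}
Assume (\ref{range}) and $K\ge2$. If $k\le K-1$ and $a_k(0,0)<5/9$, then $\rho_k\le\hat\rho(0)$. Moreover, $\rho_{K-1}\le\hat\rho(\sigma)$ for every $\sigma\ge0$.
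\end{lemma}

\begin{proof}
For $k\le K-1$, write $o_k=a_k(0,0)$ and $n=n_{K-k}\in[4/3,3/2]$. By (\ref{aj}), $o_k=w_{K-k}n^2$ and
\begin{equation}\label{vertices}
a_k(\tfrac12,0)=\frac n2+\frac{o_k}{2n},\qquad a_k(1,0)=n-\frac{n-1}n\,o_k,\qquad a_k(1,1)=(2-n)\Big(2-\frac{o_k}n\Big).
\end{equation}
In particular, $a_k\le n$ at the three nonzero vertices.

\emph{Step 1. If $k\ge2$ and $o_k<5/9$, then $\rho_k\le\max\{\hat\rho(0),\rho_{k-1}\}$.}
By (\ref{vertices}), $a_k(1,0)>1$ and $a_k(1,1)\ge19/24>n/2$. So $a_k^*\ge n/2$ and $\lambda_k\le n$. Since $\delta$ is increasing, (\ref{sc1}) allows us to apply Lemma \ref{lem:mobius} with $\kappa=\kappa_0+\delta(n)/(\nu\omega)$. We have
\[
\frac1{1-\phi(a_k^*)}\le\frac{2/n+\delta(n)}{\nu\omega}+\kappa_0.
\]
The function $2/n+\delta(n)$ is convex on $[4/3,3/2]$. Its endpoint values $\frac32+\frac{16}{35}$ and $\frac43+\frac35$ are less than $2$. Hence $\phi(a_k^*)\le\hat\rho(0)$.

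\emph{Step 2. If $5/9\le a_k\le16/9$ on the square, then $\rho_k\le\hat\rho(0)$.}
Since $\omega(\frac59+\frac{16}9)<2$, (\ref{Jbound}) gives $\rho_k\le\max\psi_k\le(1-5\omega/9)^\nu$. Now use (\ref{sc1}) with $t=5/9$, for which $1/t+\delta(t)=\frac95+\frac5{27}<2$.

\emph{Step 3. If $k\le K-2$ and $o_{k+1}<5/9\le o_k$, then Step 2 applies.}
Put $o=o_{k+1}$ and $e=a_{k+1}(\frac12,0)$. By (\ref{vertices}), $2/3\le e\le23/24$. By (\ref{galerkin}), the vertex values of $f_k/D_{k+1}$ are $o$, $e/2$, $e/2$ and $1/4$. Dividing by their mean gives
\[
a_k(1,1)=\frac1{o+e+1/4}\ge\frac{72}{127}>\frac59,\qquad a_k(1,0)=2e\,a_k(1,1)>\frac59,\qquad o_k=\frac{4o}{o+e+1/4}\le\frac{80}{53}.
\]
Thus all vertex values of $a_k$ lie in $[5/9,16/9]$.

To prove the first assertion, descend from level $k$ by Step 1. The descent ends either at level $1$, where $\rho_1=0$, or at a level covered by Step 3.

\emph{Step 4. The level $k=K-1$ with $o_k\ge5/9$.}
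Here $n=4/3$ and $w_1=3\sigma/(1+3\sigma)$. So $a_k\le16/9$, $a_k(1,0)\ge8/9$, and
\[
a_k(1,1)=\frac{4(\sigma+1)}{9\sigma+3}>\frac49.
\]
If $\sigma\le7/3$, this value is at least $5/9$, and Step 2 applies. If $\sigma>7/3$, the same argument gives $\rho_k\le(1-4\omega/9)^\nu$. By (\ref{sc1}) with $t=4/9$, this is at most $\hat\rho(\sigma)$, because
\[
\tfrac94+\tfrac4{27}<2+\tfrac{14}{15}\le2+2\sigma(1-\omega).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:top}
Assume (\ref{range}) and $K\ge2$. Then $\psi_K\le(1-\omega y)^\nu\big(I-\Pi_K+\hat\rho(\sigma)^{-1}\Pi_K\big)$.
\end{lemma}

\begin{proof}
By (\ref{eps}), $\psi_K=(1-\omega y)^\nu(1+b)$ with $b=(1+\epsilon u)^\nu-1$. By (\ref{rhohat}), the claim is
\[
b\le T^{-1}\Pi_K,\qquad T=\frac1{\nu\epsilon}-\kappa_0>0.
\]
Since $-3<u<1$ and $\epsilon\le2/3$, the function $b$ has the sign of $u$. By Lemma \ref{lem:rank}, we need $\sum_\alpha q_\alpha^2(1/b_\alpha-T)\ge0$ on the blocks with $u_0>0$. By (\ref{sc2}), this follows from
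\[
\sum_\alpha q_\alpha^2\Theta(u_\alpha)\ge0,\qquad\Theta(u)=\frac1u-1+\vartheta F(u).
\]
Let $x_\alpha=s_1^\alpha+s_2^\alpha$, so that $x_0<1/2$. For $\alpha\ne0$ we have $\Theta(u_\alpha)<0$ and
\[
\frac{q_\alpha^2}{q_0^2}=r^{2\alpha}\frac{\sigma+x_\alpha}{\sigma+x_0}\le r^{2\alpha}\frac{x_\alpha}{x_0}.
\]
It is therefore enough to show $\sum_\alpha r^{2\alpha}x_\alpha\Theta(u_\alpha)\ge0$.

Apply (\ref{twosums}) and (\ref{galerkin}) to the symbol $s_1+s_2$. This gives
\[
\sum_\alpha r^{2\alpha}x_\alpha\Big(\frac1{u_\alpha}-1\Big)\ge\frac1{p_0^2}\Big(\frac{s_1'+s_2'}4-\frac{s_1'+s_2'-s_1's_2'}4\Big)=4r_1r_2.
\]
As $\vartheta\le1/3$, it remains to verify
\begin{equation}\label{Fsum}
\sum_\alpha r^{2\alpha}x_\alpha F(u_\alpha)\ge-12\,r_1r_2.
\end{equation}
By symmetry we may assume $s_1\ge s_2$. Note that $s_i\le r_i\le2s_i$.

For $\alpha=(1,1)$ we have $x_\alpha\le2$ and $F(u_\alpha)\ge-3/(2x_0)$. Also $r_1r_2\le4s_1s_2\le x_0^2$. So this term is at least $-3x_0r_1r_2\ge-\frac32r_1r_2$.

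For $\alpha=(0,1)$ we have $x_\alpha\le3/2$ and $F(u_\alpha)\ge F(-2)=-2$. So this term is at least $-3r_2^2\ge-3r_1r_2$.

For the other two terms put $z=1-2s_1$. Then $r_1=(1-z)/(1+z)$, $u_0=z-2s_2$, and $u_{(1,0)}=-z-2s_2\in[-1,0)$. By (\ref{domin}), $r_1x_{(1,0)}\le x_0$. Since $0<F'\le3/4$ on $[-1,1]$, the sum of the two terms is at least
\[
x_0\big[F(z-2s_2)+r_1F(-z-2s_2)\big]\ge x_0\big[F(z)+r_1F(-z)-3s_2\big].
\]
Here
\[
F(z)+r_1F(-z)=\frac{4z^2}{(1+z)(9-z^2)}\ge0,\qquad3x_0s_2\le6s_1s_2\le6r_1r_2.
\]
The three estimates add up to $-\frac{21}2r_1r_2$, which proves (\ref{Fsum}).
\end{proof}

\begin{theorem}\label{th:2D}
Let $c_1\ge0$ and $c_2>0$, and assume (\ref{range}). Then the Galerkin V-cycle for (\ref{five}) satisfies
\[
\sup_K\|I-B_KA_K\|_{A_K}=\lim_{K\to\infty}\|I-B_KA_K\|_{A_K}=\Big(1-\omega\,\frac{c_1+2c_2}{c_1+4c_2}\Big)^{2l}.
\]
Moreover,
\[
\sup_K\ \max_{1\le k\le K}\|I-B_kA_k\|_{A_k}\le\Big(1-\frac\omega4\Big)^{2l},
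\]
with equality whenever $c_1>0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:coarse}, we may take $\rho'=\hat\rho(\sigma)$ in (\ref{swap}) for $k=K$. Lemma \ref{lem:top} then gives $\rho_K\le(1-\omega y)^\nu$. Lemma \ref{lem:lower} provides the matching lower bound.

Now let $k\le K-1$. If $a_k(0,0)\ge5/9$, then $a_k\ge1/4$ everywhere, and (\ref{Jbound}) gives $\rho_k\le(1-\omega/4)^\nu$. Otherwise $\rho_k\le\hat\rho(0)$ by Lemma \ref{lem:coarse}. This is again at most $(1-\omega/4)^\nu$, because $\nu\omega\le2$ implies
\[
\frac1{1-\hat\rho(0)}\le\frac4{\nu\omega}\le\frac1{1-(1-\omega/4)^\nu}.
\]
Equality for $c_1>0$ follows from Lemma \ref{lem:lower} and $m_*=4$.
\end{proof}

\begin{remark}\label{rem:McC}
Take $c_1=0$ and $l=1$. For $\omega=4/5$ the exact factor is $9/25$. No other weight does as well, since Lemma \ref{lem:lower} gives the lower bound $\max\{(1-\omega/2)^2,(1-2\omega)^2\}$ for every $\omega>0$.

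McCormick's bound \cite{McC}, in the form of \cite[Lemma 3.1]{Lottes}, is $1-1/C$. Here $C$ is the largest value, over all levels, of $v^T(1-\psi_k)^{-1}v$ on unit vectors with $\Pi_kv=0$. The vectors of Remark \ref{rem:fail}, with $t\to0$, show that
\[
\liminf_KC\ge\frac1{2\omega}+\frac1{1-(1-\omega)^2}=\frac1\omega+\frac1{4-2\omega}>\frac1\omega+\frac1{4-\omega}=\frac1{1-(1-\omega/2)^2}.
\]
So on fine grids that bound exceeds the exact factor for every $\omega\le4/5$. At $\omega=4/5$ its lower limit is at least $2/5$.
\end{remark}

\subsection{Convergence estimates of MGM for many smoothing steps}

For large $l$, the worst case is governed by low frequencies, and all levels contribute. We follow one mode through the hierarchy, in the spirit of \cite{DT}, and bound the effect of the other modes. Define
\[
\Lambda=\sup_{t>0}\ \sum_{j=0}^\infty4^jt\,e^{-tS_j},\qquad S_j=\sum_{i=0}^j4^in_i.
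\]
For $j\ge1$ we have $4^j\le\frac34(S_j-S_{j-1})$, so the series is at most $(t+\frac34)e^{-t}$. Hence $e^{-1}<\Lambda\le e^{-1/4}$. Numerical evaluation suggests $\Lambda\approx0.403$; this value is not used below.

\begin{lemma}\label{lem:path}
Let $l$ be so large that $\varepsilon_l:=(1+l)(1-\omega/4)^{2l}\le1$. Define $H_k=\varepsilon_l$ at the modes in $\cH$, and
\[
H_k(s)=\psi_k(s)\min\{1,\ H_{k-1}(s')+(1+1/l)(s_1+s_2)\}
\]
at the other modes. Then $E_k\le H_k$.
\end{lemma}

\begin{proof}
The only mode on level $1$ lies in $\cH$, so the claim holds for $k=1$. Assume it for $k-1$. On a block put $\zeta=(1-q_0^2)/l\in(0,1)$. Use $(X+Y)^2\ge(1-\zeta)X^2-Y^2/\zeta$ with $X=q_0v_0$ and $Y=\sum_{\alpha\ne0}q_\alpha v_\alpha$. Together with the Cauchy-Schwarz inequality, this gives
\[
qq^T\ge\diag\big((1-\zeta)q_0^2,-l,-l,-l\big).
\]
With $H'=H_{k-1}(s')\in[0,1]$, it follows that
\[
I-(1-H')qq^T\le\diag\big(\min\{1,\,H'+\zeta+1-q_0^2\},\ 1+l,\ 1+l,\ 1+l\big).
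\]
By (\ref{q0}), $1-q_0^2\le s_1+s_2$. By (\ref{Jbound}), $(1+l)\psi_k\le\varepsilon_l$ on $\cH$, which also covers the single modes. Now use (\ref{rec}).
\end{proof}

\begin{theorem}\label{th:asym}
Fix $\omega\in(0,4/5]$. The Galerkin V-cycle for (\ref{five}) satisfies
\[
\lim_{l\to\infty}\ 2l\omega\sup_{K,\ c_1\ge0,\ c_2>0}\|I-B_KA_K\|_{A_K}=\Lambda.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take a mode on level $K$ with angles $\theta$. Let $s^{(j)}$ be the mode with angles $2^j\theta$ on level $K-j$, up to the first index $j_*$ with $s^{(j_*)}\in\cH$. Put $\xi_j=4^j|\theta|^2/4$. For $j<j_*$ we have $\xi_j<\pi^2/8$ and
\[
\xi_j(1-\xi_j/3)\le s_1^{(j)}+s_2^{(j)}\le\xi_j.
\]
Unrolling the definition of $H_K$ gives
\begin{equation}\label{unroll}
H_K(s^{(0)})\le\varepsilon_l+\Big(1+\frac1l\Big)\sum_{j<j_*}\xi_j\prod_{i\le j}\psi_{K-i}(s^{(i)}).
\end{equation}
For $t\le1/2$ we have $\chi_j(t)\ge\max\{1,n_j(1-t)\}$. Outside $\cH$, the first product in (\ref{aj}) therefore dominates the sum, and so $a_{K-j}\ge s_1\chi_j(s_2)+s_2\chi_j(s_1)$. Hence, for every $\sigma$,
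\[
a_{K-j}(s^{(j)})\ge\max\{\xi_j/2,\ n_j\xi_j(1-2\xi_j)\},\qquad j<j_*.
\]

Fix $z\in(0,1/6]$ and use (\ref{Jbound}). If $\xi_j\le z$, the product in (\ref{unroll}) is at most $\exp(-\nu\omega(1-2z)\xi_0S_j)$. If $\xi_j>z$, it is at most $e^{-l\omega z}$. Since $\sum_{j<j_*}\xi_j<2$, Lemma \ref{lem:path} yields
\[
\rho_K\le\varepsilon_l+\Big(1+\frac1l\Big)\Big(\frac\Lambda{\nu\omega(1-2z)}+2e^{-l\omega z}\Big),
\]
uniformly in $K$ and $\sigma$. Multiply by $\nu\omega$, let $l\to\infty$, and then let $z\to0$.

\emph{Lower bound.} Let $\sigma=0$. By (\ref{rec}), the diagonal entries at modes $s\notin\cH$ satisfy
\[
E_k(s,s)=\psi_k(s)\big[1-q_0^2+q_0^2E_{k-1}(s',s')\big].
\]
As $s_2\to0$, we have $q_0^2\to1-s_1$ and $a_{K-j}\to n_js_1$. Fix an integer $m$ and $0<\theta_1<2^{-m-1}\pi$, and put $t_j=\sin^2(2^{j-1}\theta_1)$. Take modes whose angles tend to $(\theta_1,0)$ as $K\to\infty$. Since all $E_k\ge0$, we get
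\[
\sup_K\rho_K\ge\sum_{j=0}^mt_j\prod_{i<j}(1-t_i)\prod_{i\le j}(1-\omega n_it_i)^\nu.
\]
Choose $\theta_1^2/4=t/(\nu\omega)$ with $t>0$ fixed. As $l\to\infty$, the right side multiplied by $\nu\omega$ tends to $\sum_{j\le m}4^jte^{-tS_j}$. Taking the supremum over $m$ and $t$ finishes the proof.
\end{proof}

\section{Applications of MGM to the fractional Feynman-Kac equation}

Let $\tau$ and $h$ be the time step and the mesh size for (\ref{FFK}). Put $\mu=\mathcal K\tau^\beta/h^2$, and let $l_0>0$ be the leading weight of the time discretization. At each time level, the compact scheme in 1D and the centered scheme in 2D of \cite[Section 4]{CDS} lead, respectively, to the matrices
\begin{equation}\label{schemes}
A_h=l_0(I-L/12)+\mu L\qquad\text{and}\qquad A_h=l_0I\otimes I+\mu(I\otimes L+L\otimes I).
\end{equation}
The constants obtained for them in \cite{CDS} are $16$ and $1536$.

\begin{theorem}
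For the 1D matrix in (\ref{schemes}), Galerkin coarsening and $\omega\le3/4$, the estimate (\ref{classical}) holds on all levels with $m_0=2$. On the finest level it holds with
\[
m_0=\max\Big\{1,\frac{5l_0+12\mu}{4l_0+24\mu}\Big\}<\frac54.
\]
\end{theorem}

\begin{proof}
Here $f=l_0(1-s/3)+4\mu s$ and $\lambda\le2$. The map (\ref{galerkin}) sends $1-ts$ to $1-(2+t)s'/4$. So every $f_k$ is a positive combination of $s$ and $1-ts$, with $0\le t\le2/3$. Hence $a_k^*\ge1/2$, and Theorem \ref{th:general} gives the first claim.

If $12\mu>l_0$, Theorem \ref{th:finest} gives $m_0=1$ on the finest level. Otherwise $f$ is nonincreasing, so $a_K\ge a_K(1)=(4l_0+24\mu)/(5l_0+12\mu)$. The claim then follows from (\ref{basic}) and (\ref{smooth}).
\end{proof}

Theorems \ref{th:general}, \ref{th:finest} and \ref{th:2D}, with $c_1=l_0$ and $c_2=\mu$, give the result in 2D.

\begin{theorem}
Consider the 2D matrix in (\ref{schemes}).
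\begin{enumerate}
\item For Galerkin coarsening and $\omega\le2/3$, the estimate (\ref{classical}) holds on all levels with $m_0=4$.
\item For Galerkin coarsening with $\omega\le2/3$, and for geometric coarsening with $\omega\le3/4$, it holds on the finest level with $m_0=(l_0+4\mu)/(l_0+2\mu)<2$.
\item For Galerkin coarsening under (\ref{range}),
\[
\|I-B_KA_K\|_{A_K}\le\Big(1-\omega\,\frac{l_0+2\mu}{l_0+4\mu}\Big)^{2l}<\Big(1-\frac\omega2\Big)^{2l}.
\]
\end{enumerate}
\end{theorem}

As an illustration, suppose that the energy norm of the error must be reduced by $10^{-7}$ with $l=1$. For $\omega=1/4$, the bound $3072/3073$ of \cite{CDS} guarantees this after about $49\,500$ cycles, while the factor $49/64$ guarantees it after $61$. For $\omega=4/5$, $16$ cycles suffice.

\section{Concluding remarks and future work}

We determined the optimal constant in (\ref{classical}) for all admissible $3^d$-point stencils with Galerkin coarsening. For reaction-diffusion stencils, we also determined it on the finest level for both coarsening strategies. For these stencils, under (\ref{ranged}) for $d\ge2$ or under (\ref{range}) in the isotropic 2D case, the uniform factor of the Galerkin V-cycle is exactly the one predicted by smoothing analysis.

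Some questions remain. For the 2D Poisson equation, (\ref{headline}) is proved for $(2l+1)\omega\le2$ and fails for $(2l+1)\omega>4$ with $\omega<1$; the exact threshold is not known. For the geometric MGM we found the optimal constant, but not the exact factor. Our analysis does not cover the unequal pre- and post-smoothing weights used in the experiments of \cite{CDS}, nor wider Toeplitz stencils, which the sine basis does not diagonalize.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Define
\[
\Phi(X)=\frac1{X^\nu-1}-\frac1{\nu(X-1)}+\kappa_0,\qquad C_\nu=\frac{\nu^2-1}{12\nu}.
\]
The inequalities (\ref{sc1}) and (\ref{sc2}) are equivalent to
\begin{equation}\tag{A.1}
-\nu\omega\,\Phi(1-\omega t)\le\delta(t),\qquad\Phi(1+\epsilon u)\ge C_\nu\frac{\epsilon u}{1+u/3}.
\end{equation}
We shall use that $u/(1+cu)$ decreases in $c$ as long as the denominator is positive.

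Let $\nu=2$. Then $\Phi(X)=\frac{X-1}{4(X+1)}$ and $C_2=1/8$. Since $\omega\le4/5$ and $\epsilon/2\le1/3$,
\[
-2\omega\,\Phi(1-\omega t)=\frac{\omega^2t}{2(2-\omega t)}\le\frac{4t}{25-10t},\qquad\Phi(1+\epsilon u)=\frac18\,\frac{\epsilon u}{1+\epsilon u/2}\ge\frac18\,\frac{\epsilon u}{1+u/3}.
\]

Let $\nu\ge4$. Then $\omega\le2/5$ and $\epsilon\le1/\nu\le1/4$, so both arguments of $\Phi$ in (A.1) are positive. The classical expansion
\[
\frac1{e^z-1}=\frac1z-\frac12+\sum_{m\ge1}\frac{2z}{z^2+4\pi^2m^2}
\]
gives
\[
\Phi(e^z)=\sum_{m\ge1,\ \nu\nmid m}\frac{2\nu z}{\nu^2z^2+4\pi^2m^2},\qquad\text{where}\quad\sum_{m\ge1,\ \nu\nmid m}\frac{2\nu}{4\pi^2m^2}=C_\nu.
\]
Therefore
\begin{equation}\tag{A.2}
\Phi(e^z)\ge C_\nu z\quad(z<0),\qquad\Phi(e^z)\ge\frac{C_\nu z}{1+\nu^2z^2/(4\pi^2)}\quad(z>0).
\end{equation}

From $(\nu+1)\omega\le2$ we get $(\nu^2-1)\omega^2\le4(1-\omega)$. Using (A.2) and $-\ln(1-x)\le x/\sqrt{1-x}$, we obtain
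\[
-\nu\omega\,\Phi(1-\omega t)\le\frac{(\nu^2-1)\omega^2t}{12\sqrt{1-\omega t}}\le\frac t3\,\frac{1-\omega}{\sqrt{1-\omega t}}\le\frac t3.
\]
The last step holds because $t\le3/2\le2-\omega$.

For the second inequality in (A.1), put $z=\ln(1+\epsilon u)$. Then
\[
z\ge\frac{\epsilon u}{1+\epsilon u}\ge\frac{\epsilon u}{1+u/4}\ge\frac{\epsilon u}{1+u/3}.
\]
For $u<0$, the claim now follows from (A.2). For $0<u<1$, we have $\nu z\le\nu\epsilon u\le u$ and
\[
\Big(1+\frac u4\Big)\Big(1+\frac{u^2}{4\pi^2}\Big)\le1+\frac u4+\frac{5u}{16\pi^2}\le1+\frac u3,
\]
so the claim follows from (A.2) in this case too.
\end{proof}

\end{document}
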